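# Annealed Proximal Alternating Direction Network: Critical-Point Convergence with MMSE Denoisers of Continuous Tame Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled networks often replace the prior of an energy by a denoiser whose noise level $\sigma$ tends to zero with depth. The usual guarantee is then convergence to a fixed point, which may be unrelated to the energy. This paper shows how to retain convergence to a critical point. We consider priors $e^{-r}$ on a closed convex set with nonempty interior, where $r$ is continuous and tame (for example, semi-algebraic) but may be nonconvex and non-Lipschitz. The fidelity is tame and has a Lipschitz gradient. We prove that 1) on bounded sets within distance $\sigma$ of the support, the Gaussian-smoothed energies satisfy a single Łojasiewicz inequality, up to an additive power of $\sigma$, and 2) if the modules map into the support and match the MMSE denoisers to order $\sigma^{2+\gamma}$ for some $\gamma>0$, and the penalty grows linearly, then every bounded propagation has finite length and converges to a critical point of the *unsmoothed* energy. Criticality is meant on a stratum in general, in Clarke's sense for Lipschitz $r$, and in the limiting sense for $\ell_p$ priors, $0<p\le1$, on polyhedra. Examples show that the conclusion fails for geometric penalties and for $\gamma=0$.

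## 1 Introduction

Many deep models for image restoration are built by unrolling an optimization method and learning some of its steps (Gregor and LeCun 2010). Their starting point is an energy

$$
\mathcal F(x)=f(x)+r(x)\quad(x\in\Omega),\qquad \mathcal F(x)=+\infty\quad(x\notin\Omega),\tag{1}
$$

where $f$ is the fidelity, $e^{-r}$ is the prior density and $\Omega\subset\mathbb R^n$ is its support. When $r$ is known only through data, its proximal step is replaced by a denoiser (Venkatakrishnan, Bouman, and Wohlberg 2013).

The proximal alternating direction network (PADNet) of Liu et al. (2018) shows what this replacement costs. Its explicit version evaluates $\operatorname{prox}_r$ and is designed to converge to a critical point of a semi-algebraic energy. Its implicit version only calls a learned module, and its guarantee is convergence to a fixed point. That guarantee, like the one of Chan, Wang, and Elgendy (2017), comes from a geometrically growing penalty, which makes the steps summable whatever the module has learned. Shrestha and Fu (2026) also obtain fixed-point guarantees, for score-based modules.

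Later work identifies the limit when the noise level stays positive (Xu et al. 2020; Hurault, Leclaire, and Papadakis 2022; Laumont et al. 2023). The target is then a smoothed or surrogate energy. This remains so in the annealing theory of Hurault (2026), where the level decreases to a positive floor. For vanishing noise, Pesme et al. (2025) reach the minimizer of (1) for log-concave priors whose logarithm has a bounded third derivative, and Lagier et al. (2026) continue this line with an annealed scheme for inverse problems. Park et al. (2026) obtain stationarity for a staged scheme by assuming that the smoothed gradients approximate the true ones. To our knowledge, no earlier result gives convergence of the whole sequence for nonconvex, non-Lipschitz priors such as the $\ell_{0.8}$ prior used by Liu et al.

We prove such a result for the implicit PADNet, changing only its penalty schedule and the condition placed on its modules. The contributions are the following three.

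**Nonsmooth Implicit Priors:** We assume that $r$ is continuous and tame and that $\Omega$ is closed, convex and tame with nonempty interior. We require neither convexity nor Lipschitz continuity of $r$. The network sees the prior only through denoisers.

**Uniform Łojasiewicz Inequality:** For tame $f$ with Lipschitz gradient, we prove a gradient inequality for the Gaussian-smoothed energies on bounded sets near $\Omega$. Its constants do not depend on $\sigma$, and its error term is a power of $\sigma$. The proof does not need the smoothed energies to be tame, and we know of no theorem saying that they are.

**Convergence Guarantee:** Suppose that the modules approximate the MMSE denoisers as in Condition 3 below and that the propagation is bounded. If the penalty increases to infinity with bounded increments, every cluster point is critical for (1), in the sense of Definition 2 and Proposition 1. If it grows linearly, the whole sequence converges.

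## 2 Annealed Proximal Alternating Direction Network

**Alternating Direction Scheme:** We keep the fidelity step and the dual step of Liu et al. (2018). The implicit version has no error correction, so the output of the module is the next iterate. With $\mu^k=0$, Algorithm 1 is plug-and-play ADMM.

**Built-in Denoiser:** Let $\pi=e^{-r}\mathbf 1_\Omega$, and let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$. Put

$$
\pi_\sigma=\pi*\varphi_\sigma,\qquad r_\sigma=-\log\pi_\sigma,\qquad \mathcal F_\sigma=f+r_\sigma .
$$

Training a denoiser with the squared loss targets the minimum mean square error (MMSE) denoiser $D_\sigma(w)=\mathbb E[Y\mid Y+\sigma Z=w]$. Here $Y$ has density proportional to $\pi$, and $Z$ is an independent standard Gaussian. Tweedie's formulas (Efron 2011) give

$$
D_\sigma(w)=w-\sigma^2\nabla r_\sigma(w),\qquad
\nabla^2r_\sigma(w)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(Y\mid w)\preceq\sigma^{-2}I.\tag{2}
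$$

For a fixed $\sigma$, the map $D_\sigma$ is in general not the proximal operator of a multiple of $r$ (Gribonval 2011).

**Penalty Schedule:** The module $\mathcal N_k$ works at noise level $\sigma_k=(\rho^k)^{-1/2}$. We let $\rho^k$ grow at most linearly.

> **Algorithm 1** (Annealed implicit PADNet). Given $x^0,\lambda^0$, for $k=0,1,2,\dots$
>
> 1. $u^{k+1}=\arg\min_u f(u)+\frac{\mu^k}{2}\|u-x^k\|^2+\frac{\rho^k}{2}\|u-x^k+\lambda^k\|^2$.
> 2. $w^k=u^{k+1}+\lambda^k$ and $x^{k+1}=\mathcal N_k(w^k)$.
> 3. $\lambda^{k+1}=\lambda^k+u^{k+1}-x^{k+1}$.

## 3 Learning with Convergence Guarantee

All proofs are in the Supplemental Material.

### 3.1 Convergence Behavior Analysis

**Definition 1.** Fix a polynomially bounded o-minimal structure on the real field (van den Dries and Miller 1996). A set or function is *tame* if its restriction to every closed ball is definable in this structure.

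**Remark 1.** One may read "semi-algebraic" for both "tame" and "definable" throughout. Larger structures admit real exponents $|t|^p$ (Miller 1994) and networks with piecewise polynomial or analytic activations.

**Condition 1 (Model Condition).** The set $\Omega$ is closed, convex and tame, with nonempty interior. The function $r:\Omega\to\mathbb R$ is continuous and tame, and $\int_\Omega e^{-r}<\infty$. The function $f:\mathbb R^n\to\mathbb R$ is tame and has an $L_f$-Lipschitz gradient.

**Theorem 1 (Łojasiewicz Inequality for Gaussian Smoothing).** *Assume Condition 1, and let $X$ be bounded. There are a nonempty finite set $V\subset\mathbb R$ and constants $c,\beta,\bar\sigma>0$ and $\vartheta\in(\frac12,1)$ such that*

$$
\|\nabla\mathcal F_\sigma(x)\|+\sigma^\beta\ \ge\ c\,\operatorname{dist}(\mathcal F_\sigma(x),V)^{\vartheta}\tag{3}
$$

*whenever $0<\sigma\le\bar\sigma$, $x\in X$ and $\operatorname{dist}(x,\Omega)\le\sigma$.*

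To apply (3) to the network, we need one condition on the penalty and one on the modules.

**Condition 2 (Penalty Condition).** We have $\rho^0>L_f$ and $\rho^k\to\infty$. The sequences $\rho^{k+1}-\rho^k$ and $\mu^k$ are nonnegative and bounded.

**Condition 3 (Denoising Condition).** There are $\theta\in[0,\frac12)$, $\gamma>0$ and $C_{\mathcal N}\ge0$ such that, for every $k$,

$$
x^{k+1}\in\Omega,\qquad \|x^{k+1}-D_{\sigma_k}(w^k)\|\le\theta\|w^{k+1}-w^k\|+C_{\mathcal N}\,\sigma_k^{2+\gamma}.
$$

The exact MMSE denoiser satisfies Condition 3, because $\Omega$ is closed and convex. The first error term is analogous to the relative error test of the explicit PADNet. The modules need not be tame, continuous or gradient maps.

The following notion is a variant of the mollifier subdifferential of Ermoliev, Norkin, and Wets (1995).

**Definition 2.** For $x\in\Omega$, let $\partial_Gr(x)$ be the set of all limits of $\nabla r_{\sigma_j}(x_j)$ with $x_j\to x$, $\sigma_j\to0$ and $\operatorname{dist}(x_j,\Omega)\le\sigma_j$. The point $x$ is *G-critical* if $-\nabla f(x)\in\partial_Gr(x)$.

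**Theorem 2 (Critical-Point Convergence of Implicit PADNet).** *Assume Conditions 1–3, and suppose that $\{x^k\}$ lies in a ball $B$. Such a ball always exists if $\Omega$ is bounded.*

*(a) The values $\mathcal F(x^k)$ converge, $x^{k+1}-x^k\to0$, and every cluster point of $\{x^k\}$ is G-critical.*

*(b) There are $\xi<1$ and $\nu>0$, depending only on $f,r,\Omega,B,\gamma$, with the following property. If $\inf_{k\ge1}\rho^k/k^{\xi}>0$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, the whole sequence converges to a G-critical point $x^*$, and*

$$
\|x^k-x^*\|=O\Big(\big(\textstyle\sum_{j\le k}1/\rho^j\big)^{-\nu}\Big).
$$

**Remark 2.** A linear schedule $\rho^k=\rho^0+\delta k$, $\delta>0$, meets the requirement in (b) for every problem. The rate it gives is a power of $1/\log k$. A schedule of order $k^\xi$ gives a polynomial rate, but $\xi$ depends on the problem.

### 3.2 Interpretation of the Limit

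G-criticality implies optimality conditions that make no reference to smoothing.

**Proposition 1.** *Assume Condition 1, and let $x$ be G-critical.*

*(a) For each closed ball $B$, the set $B\cap\Omega$ has a finite partition into $C^1$ manifolds on which $r$ is $C^1$. The partition does not depend on $f$, and if $x$ lies in its piece $M$, then $x$ is a critical point of $\mathcal F|_M$.*

*(b) Suppose that $r$ agrees on $\Omega$, near $x$, with a Lipschitz function $\bar r$. Then $0\in\nabla f(x)+\partial^c\bar r(x)+N_\Omega(x)$, where $\partial^c$ is the Clarke subdifferential and $N_\Omega$ is the normal cone.*

*(c) Suppose that $\Omega$ is a polyhedron and $r=r_0+\sum_i|\psi_i|^{p_i}$, with $r_0$ of class $C^1$, finitely many affine functions $\psi_i$, and $0<p_i<1$. Then $0\in\partial\mathcal F(x)$, both for the Fréchet and for the limiting subdifferential.*

For least squares, typical observations allow arbitrarily slow penalty growth.

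**Corollary 1.** *Fix $r$ and $\Omega$ as in Condition 1, and let $f(x)=\frac12\|Ax-y\|^2$ with $A\in\mathbb R^{m\times n}$. For almost every $y$, the sequence $Ax^k$ converges along every bounded propagation satisfying Conditions 2 and 3. If $A$ is injective, $x^k$ then converges to a G-critical point.*

### 3.3 Discussions

**Why Theorem 1 needs a new argument.** Definable smoothings, such as Moreau envelopes, can be studied by treating the smoothing parameter as a variable (Schechtman 2024; Tao 2026). Parametric integrals of globally subanalytic functions are also definable in an o-minimal structure (Comte, Lion, and Rolin 2000). But $\varphi_\sigma$ is not subanalytic as $\sigma\to0$, so neither fact applies here.

For Lipschitz $r$, one could instead regard $\nabla r_\sigma$ as an average of nearby gradients and turn to the theory of subgradient sequences (Lai and Song 2025). This loses all information for $r(x)=|x_2-x_1^2|^{1/2}$. Near any point of the parabola, the convex hull of the gradients of $r$ is the whole plane.

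We trap $\nabla r_\sigma$ in a definable set that does not involve the kernel. This set records the directions in which the derivative of $r$ is nearly constant *in the mean* over a small cube. Along any definable curve, the velocity is such a direction on average, because a small definable function of one variable has small total variation. The limiting set therefore obeys a chain rule, as do the conservative fields of Bolte and Pauwels (2021). The last step, from a chain rule to a gradient inequality, follows Kurdyka (1998) and Bolte et al. (2007). Finer boundary asymptotics for Gaussian smoothing than we need are studied by Brosse and Dalalyan (2026).

**What cannot be relaxed.**

**Proposition 2.** *Each of the following occurs with $n=1$, $f=0$ and $\mu^k=0$, under Condition 1.*

*(a) For any schedule with $\sum_k1/\rho^k<\infty$, including every geometrically growing one, exact denoisers can lead to a noncritical limit.*

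*(b) With a linear schedule, modules whose uniform error is $O(\sigma_k^2/\log(1/\sigma_k))$ can produce a bounded sequence with no limit.*

*(c) With exact denoisers and Lipschitz $r$, the limit can be Clarke critical without being limiting critical.*

**What is not proved.** Our results do not cover discontinuous $r$, nonconvex supports, or singular priors such as the spike-and-slab version of $\ell_0$. For slowly growing penalties, we do not prove whole-sequence convergence for every observation. The exponents $\xi$ and $\nu$ are not explicit. Finally, Condition 3 is an assumption on the trained modules, and we do not analyze their training.

## 4 Applications

We specialize the theorems to the two tasks considered by Liu et al. (2018). No numerical experiments are reported.

### 4.1 Non-blind Deconvolution

Let $\Omega=[0,1]^n$, $f(x)=\frac12\|x\otimes\mathbf k-y\|^2$ and $r(x)=\eta\|\mathcal Dx\|_p^p$. Here $\mathbf k$ is a blur kernel, $\mathcal D$ is a filter bank, $\eta>0$ and $0<p\le1$. Condition 1 holds, and boundedness is automatic.

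Under Conditions 2 and 3 with a linear schedule, the propagation converges to a point $x^*$ with $0\in\partial\mathcal F(x^*)$. This follows from Theorem 2 together with Proposition 1(c) for $p<1$ and Proposition 1(b) for $p=1$. It is the conclusion sought for the explicit PADNet, obtained without evaluating $r$ or $\operatorname{prox}_r$.

### 4.2 Single Image Haze Removal

For a transmission map $t\in[0,1]^n$, let $f(t)=\frac12\|t-\tilde t\|^2$. Let $r$ be a finite convex semi-algebraic function on $\mathbb R^n$, such as a weighted $\ell_1$ norm of filter responses. The energy is strongly convex. By Theorem 2(a) and Proposition 1(b), every propagation satisfying Conditions 2 and 3 converges to its unique minimizer.

If $r$ is instead any continuous tame energy network, Corollary 1 gives convergence to a G-critical point for almost every $\tilde t$.

## 5 Conclusions

We proved a Łojasiewicz inequality that holds uniformly for the Gaussian smoothings of a continuous tame prior on a convex support, up to a power of the noise level. With a linear penalty and sufficiently accurate MMSE modules, it upgrades the fixed-point guarantee of the implicit PADNet to convergence of every bounded propagation to a critical point of the original energy. Singular priors are the main remaining case.

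## Supplemental Material

### A. Preliminaries

We use the following standard facts (van den Dries 1998; van den Dries and Miller 1996).

- **(T1)** First-order definitions preserve definability, and definable choice holds. A definable set splits into finitely many $C^2$ cells on which given definable maps are $C^2$. Definable subsets of $\mathbb R$ are finite unions of points and intervals, whose number is bounded in definable families. A definable map from a set of dimension at most $m$ to $\mathbb R^m$ has finite fibers outside a null set.
- **(T2)** In a definable family of real functions $H$ on intervals, the number of pieces of monotonicity is bounded. Hence $\int|H'|\le C\sup|H|$, where $C$ depends only on the family.
- **(T3)** Let $\phi_1,\phi_2$ be continuous definable functions on a compact definable set, with $\phi_1=0$ wherever $\phi_2=0$. Then $|\phi_1|\le C|\phi_2|^\beta$ for some $C,\beta>0$. In particular, continuous definable functions on compact sets are Hölder continuous.
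- **(T4)** A bounded definable function $H$ on $(0,1)$ satisfies $|H'(t)|\le Ct^{-\vartheta}$ near $0$, for some $\vartheta<1$. This follows from (T3) and the monotonicity of $H'$ near $0$.

We may take $X$ to be a closed ball centered at a point $x_\circ$ with $B(x_\circ,\delta_0)\subset\Omega$. Let $X^+$ be the concentric ball whose radius is larger by one, and put

$$
X_\sigma=\{x\in X:\operatorname{dist}(x,\Omega)\le\sigma\}.
$$

The projection $P_\Omega$ maps every ball centered at $x_\circ$ into itself. Thus $r\circ P_\Omega$ is a continuous tame extension of $r$, which we again denote by $r$. It is $\alpha$-Hölder on $X^+$ for some rational $\alpha\in(0,\frac12]$. Put $\kappa=\alpha/4$.

Positive constants $c,C$ may change from line to line. They do not depend on $\sigma$, $\varepsilon$, $k$ or the point considered. The scales $\sigma$ and $\varepsilon$ are always taken sufficiently small.

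**Lemma 1 (Boundary Layer).** *Let $x\in X_\sigma$, and write $m_\sigma=\mathbf 1_\Omega*\varphi_\sigma$, $\ell=\log(1/\sigma)$ and $b=\sigma\|\nabla\mathcal F_\sigma(x)\|+\sigma^\alpha$.*

*(a) $\pi_\sigma(x)\ge c$, $|\mathcal F_\sigma(x)|\le C$ and $\sigma\|\nabla r_\sigma(x)\|\le C$.*

*(b) $1-m_\sigma(x)+|r_\sigma(x)-r(x)|\le C\ell b$.*

*(c) If $\sigma/2\le\sigma'\le\sigma$ and $x\in X_{\sigma'}$, then*

$$
|r_{\sigma'}(x)-r_\sigma(x)|\le C\log(\sigma/\sigma')\big[(1-m_\sigma(x))^{1/2}+\sigma^\alpha\big].
$$

*(d) If $\|\nabla\mathcal F_\sigma(x)\|\le\sigma^{-1/2}$, then $x\in\Omega$, and $\varphi_\sigma(x-z)\le\sigma^{\kappa-n}$ for all $z\notin\Omega$.*

*Proof.* For $0<t\le1$, let $y_t=(1-t)P_\Omega x+tx_\circ$. Convexity gives $B(y_t,t\delta_0)\subset\Omega$, and $\|y_t-x\|\le\sigma+Ct$. Taking $t=\sigma$ shows that $m_\sigma(x)\ge c$.

The quantities $\pi_\sigma$, $\sigma\nabla\pi_\sigma$ and $\sigma\partial_\sigma\pi_\sigma$ are the integrals of $\pi(x+\sigma\zeta)\varphi_1(\zeta)$ against $1$, $\zeta$ and $\|\zeta\|^2-n$, respectively. The same formulas hold for $m_\sigma$, with $\mathbf 1_\Omega$ in place of $\pi$. Replacing $\pi$ by $e^{-r(x)}\mathbf 1_\Omega$ changes each integral by $O(\sigma^\alpha)$. On $\|\sigma\zeta\|\le1$ this follows from Hölder continuity. Elsewhere it follows from the Gaussian tail and $\pi\in L^1$. Since $m_\sigma(x)\ge c$, we obtain at $x$

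$$
r_\sigma=r-\log m_\sigma+O(\sigma^\alpha),\qquad
\sigma\nabla r_\sigma=-\sigma\nabla\log m_\sigma+O(\sigma^\alpha),\qquad
\sigma\partial_\sigma r_\sigma=-\sigma\partial_\sigma\log m_\sigma+O(\sigma^\alpha).\tag{4}
$$

This proves (a).

For (b), take $t=\sigma\ell$. Then $1-m_\sigma(y_t)\le\mathbb P(\|Z\|>\delta_0\ell)\le\sigma$. A convolution of log-concave functions is log-concave (Prékopa 1973), so

$$
-2\sigma\le\log m_\sigma(y_t)\le\log m_\sigma(x)+C\sigma\ell\,\|\nabla\log m_\sigma(x)\|.
$$

By (4), $\sigma\|\nabla\log m_\sigma(x)\|\le Cb$. Hence $1-m_\sigma(x)\le-\log m_\sigma(x)\le C\ell b$, and (4) gives (b).

For (c), let $s\in[\sigma',\sigma]$. Since $\|\zeta\|^2-n$ has Gaussian mean zero, the Cauchy–Schwarz inequality gives

$$
s|\partial_sm_s(x)|=\Big|\int_{x+s\zeta\notin\Omega}(\|\zeta\|^2-n)\varphi_1(\zeta)\,d\zeta\Big|\le C(1-m_s(x))^{1/2}.
$$

Also $1-m_s\le2^n(1-m_\sigma)$, because $\varphi_s\le2^n\varphi_\sigma$. Integrating the last identity of (4) over $s$ proves (c).

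For (d), we may assume that $\Omega\ne\mathbb R^n$. Let $\delta=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$. Some open half-space disjoint from $\Omega$ lies within distance $\delta$ of $x$. By (b),

$$
ce^{-\delta^2/\sigma^2}\le\mathbb P(Z_1>\delta/\sigma)\le1-m_\sigma(x)\le C\ell\sigma^\alpha .
$$

Thus $e^{-\delta^2/(2\sigma^2)}\le\sigma^{\kappa}$. This implies $\delta>0$ and the bound on $\varphi_\sigma$. ∎

Integrals need not be definable. The next lemma replaces them by definable quantities at a logarithmic cost. Let $Q=[-\frac12,\frac12]^n$.

**Lemma 2 (Definable Substitute for an Integral).** *For a definable family of bounded functions $h:Q\to[0,\infty)$, there is a definable function $W$ of the parameters such that*

$$
W\le\int_Qh\le\Lambda^n(W+n\eta)
$$

*whenever $h\le M$, $\eta>0$ and $\Lambda:=\log(M/\eta)\ge1$.*

*Proof.* Set $h_0=h$, and define successively

$$
h_i(\zeta_{i+1},\dots,\zeta_n)=\sup_{t>0}\ t\,\big|\{\zeta_i\in[-\tfrac12,\tfrac12]:h_{i-1}(\zeta_i,\dots,\zeta_n)>t\}\big|.
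$$

The measure here is a sum of boundedly many interval lengths, so $h_i$ is definable. Also $0\le h_i\le M$. Markov's inequality and the layer-cake formula give

$$
h_i\le\int h_{i-1}\,d\zeta_i\le\eta+\int_\eta^M\frac{h_i}{t}\,dt=\eta+\Lambda h_i .
$$

Iterate these inequalities and put $W=h_n$. ∎

### B. Proof of Theorem 1

**Step 1: A definable set of candidate gradients.** Fix an integer $N$ with $N\alpha\ge2n+4$, and define

$$
r^\varepsilon(z)=\min_{y\in X^+}\{r(y)+\varepsilon^{-N}\|z-y\|\},\qquad
\chi^\varepsilon(z)=\max\{0,\,1-\varepsilon^{-N}\operatorname{dist}(z,\Omega\cap X^+)\}.
$$

Both functions are definable in $(z,\varepsilon)$ and $\varepsilon^{-N}$-Lipschitz in $z$. For $z\in X^+$, a minimizing $y$ lies within $C\varepsilon^N$ of $z$. Hölder continuity and Steiner's formula for convex bodies therefore give

$$
\sup_{X^+}|r^\varepsilon-r|\le C\varepsilon^{N\alpha},\qquad \int_{X^+}|\chi^\varepsilon-\mathbf 1_\Omega|\le C\varepsilon^N.\tag{5}
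$$

For $x\in X$, $d\in\mathbb R^n$ and $a\in\mathbb R$, consider the function on $Q$

$$
h(\zeta)=\big|\langle\nabla r^\varepsilon(x+\varepsilon\zeta),d\rangle-a\big|+\varepsilon^\kappa\big|\langle\nabla\chi^\varepsilon(x+\varepsilon\zeta),d\rangle\big|.\tag{6}
$$

Gradients are set to zero where they do not exist. Let $W(x,\varepsilon,d,a)$ be given by Lemma 2. Define $\mathcal A_\varepsilon$ as the set of pairs $(x,q)\in(X\cap\Omega)\times\mathbb R^n$ such that

$$
|\langle q,d\rangle-a|\le\varepsilon^{-\kappa/2}\big[W(x,\varepsilon,d,a)+\varepsilon(\|d\|+|a|)\big]\quad\text{for all }(d,a).\tag{7}
$$

Let $\mathcal A_0$ be the set of limits of pairs in $\mathcal A_{\varepsilon_j}$ with $\varepsilon_j\downarrow0$. These sets form a definable family, and they do not depend on $f$.

**Step 2: The smoothed gradients are candidates.**

**Lemma 3.** *Let $\sigma=\varepsilon^{1+\kappa/(4n)}$. If $x\in X_\sigma$ and $\|\nabla\mathcal F_\sigma(x)\|\le\sigma^{-1/2}$, then $(x,\nabla r_\sigma(x))\in\mathcal A_\varepsilon$.*

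*Proof.* By Lemma 1(d), $x\in\Omega$. Put $K=x+\varepsilon Q$ and $\tilde\pi=e^{-r^\varepsilon}\chi^\varepsilon$. Since $\varepsilon^2\le\sigma\le\varepsilon$, the bounds (5) give $\int_K|\pi-\tilde\pi|\le C\sigma^{n+2}$.

The functions $\varphi_\sigma$ and $\nabla\varphi_\sigma$ are $O(\sigma^{-n-1})$ everywhere. They are $O(\sigma)$ outside the interior of $\varepsilon Q$, because $\varepsilon/\sigma$ is a negative power of $\varepsilon$. Using integration by parts on $K$ for the second formula, we get

$$
\pi_\sigma(x)=\int_K\tilde\pi(z)\varphi_\sigma(x-z)\,dz+O(\sigma),\qquad
\nabla\pi_\sigma(x)=\int_K\nabla\tilde\pi(z)\varphi_\sigma(x-z)\,dz+O(\sigma).
$$

Almost everywhere on $K$,

$$
\langle\nabla\tilde\pi,d\rangle+a\tilde\pi=-\tilde\pi\big(\langle\nabla r^\varepsilon,d\rangle-a\big)+e^{-r^\varepsilon}\langle\nabla\chi^\varepsilon,d\rangle .
$$

The last term vanishes almost everywhere on $K\cap\Omega$. Outside $\Omega$, Lemma 1(d) gives $\varphi_\sigma(x-z)\le\varepsilon^\kappa\sigma^{-n}$. Hence

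$$
\pi_\sigma(x)\,|\langle\nabla r_\sigma(x),d\rangle-a|=|\langle\nabla\pi_\sigma(x),d\rangle+a\pi_\sigma(x)|\le C(\varepsilon/\sigma)^n\int_Qh+C\sigma(\|d\|+|a|).
$$

Here $\pi_\sigma(x)\ge c$ and $(\varepsilon/\sigma)^n=\varepsilon^{-\kappa/4}$. For $(d,a)\ne0$, apply Lemma 2 with $M=2\varepsilon^{-N}(\|d\|+|a|)$ and $\eta=\varepsilon(\|d\|+|a|)$. Then $\Lambda=\log(2\varepsilon^{-N-1})$, and $C\varepsilon^{-\kappa/4}\Lambda^n\le\varepsilon^{-\kappa/2}$ for small $\varepsilon$. This proves (7). ∎

**Step 3: The limiting candidates obey a chain rule.**

**Lemma 4.** *If $s\mapsto(x(s),q(s))\in\mathcal A_0$ is definable on an interval, then $(r\circ x)'(s)=\langle q(s),x'(s)\rangle$ for all but finitely many $s$.*

*Proof.* Suppose not. By (T1), there is an interval $J$ on which $x$, $q$ and $r\circ x$ are $C^1$, and on which $(r\circ x)'-\langle q,x'\rangle$ is nonzero and of constant sign.

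For each $s$, the function $\varepsilon\mapsto\min\{1,\operatorname{dist}((x(s),q(s)),\mathcal A_\varepsilon)\}$ is definable and has lower limit zero at $0$. It therefore tends to zero. Definable choice gives pairs $(x_\varepsilon(s),q_\varepsilon(s))\in\mathcal A_\varepsilon$, definable in $(s,\varepsilon)$, that converge to $(x(s),q(s))$.

By cell decomposition of the $(s,\varepsilon)$-plane, we may shrink $J$ to a compact interval of positive length so that two properties hold on some $J\times(0,\varepsilon_1)$:

- The maps $x_\varepsilon$, $q_\varepsilon$ and $r\circ x_\varepsilon$ are $C^1$.
- The distance from $(x_\varepsilon(s),q_\varepsilon(s))$ to $(x(s),q(s))$ is monotone in $\varepsilon$.

By Dini's theorem, the convergence is uniform on $J$.

We apply (7) at $(x_\varepsilon(s),q_\varepsilon(s))$ with $d=x_\varepsilon'(s)$ and $a=(r\circ x_\varepsilon)'(s)$. By (T2), $\int_J(\|d\|+|a|)\,ds\le C$. To bound $W$, define for $\zeta\in Q$

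$$
H_1(s)=r^\varepsilon(x_\varepsilon(s)+\varepsilon\zeta)-r(x_\varepsilon(s)),\qquad
H_2(s)=\varepsilon^\kappa\chi^\varepsilon(x_\varepsilon(s)+\varepsilon\zeta).
$$

These form definable families with parameters $(\varepsilon,\zeta)$. By (5) and Hölder continuity, $|H_1|+|H_2|\le C\varepsilon^\kappa$. So (T2) gives

$$
\int_J(|H_1'|+|H_2'|)\,ds\le C\varepsilon^\kappa\quad\text{for every }\zeta\in Q.
$$

For each $s$ and almost every $\zeta$, the integrand equals the function $h(\zeta)$ of (6). Fubini's theorem and $W\le\int_Qh$ yield $\int_JW\,ds\le C\varepsilon^\kappa$. Integrating (7), we obtain

$$
\int_J\big|\langle q_\varepsilon,x_\varepsilon'\rangle-(r\circ x_\varepsilon)'\big|\,ds\le C\varepsilon^{\kappa/2}.
$$

Now let $\varepsilon\to0$. Continuity of $r$ at the two endpoints gives $\int_J(r\circ x_\varepsilon)'\to\int_J(r\circ x)'$. Uniform convergence and $\int_J\|x_\varepsilon'\|\le C$ give $\int_J\langle q_\varepsilon-q,x_\varepsilon'\rangle\to0$. Integration by parts gives $\int_J\langle q,x_\varepsilon'\rangle\to\int_J\langle q,x'\rangle$. Hence

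$$
\int_J\big[(r\circ x)'-\langle q,x'\rangle\big]\,ds=0,
$$

which contradicts the choice of $J$. ∎

**Step 4: The gradient inequality.** For a small fixed $\varepsilon_0$, let $\mathcal K$ be the closure of

$$
\{(x,q,\varepsilon):0<\varepsilon\le\varepsilon_0,\ (x,q)\in\mathcal A_\varepsilon,\ \|\nabla f(x)+q\|\le1\}.
$$

This set is compact and definable. Its slice $\mathcal K_0$ at $\varepsilon=0$ lies in $\mathcal A_0$.

Let $I=\{\mathcal F(x):(x,q)\in\mathcal K_0\}$. For $t\in I$, choose definably a pair $(x(t),q(t))\in\mathcal K_0$ that minimizes $\|\nabla f(x)+q\|$ subject to $\mathcal F(x)=t$. Differentiating $\mathcal F(x(t))=t$ and using Lemma 4 gives

$$
1=\langle\nabla f(x(t))+q(t),x'(t)\rangle\le\|\nabla f(x(t))+q(t)\|\,\|x'(t)\|
$$

for all but finitely many $t\in I$.

Let $V$ be a nonempty finite set containing these exceptions, the boundary points of $I$, and the points where $x(\cdot)$ is not $C^1$. By (T4), $\|x'(t)\|\le C\operatorname{dist}(t,V)^{-\vartheta}$ on $I\setminus V$ for some rational $\vartheta\in(\frac12,1)$. By the minimality of the chosen pairs, the continuous definable function

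$$
\max\big\{0,\ c\operatorname{dist}(\mathcal F(x),V)^\vartheta-\|\nabla f(x)+q\|\big\}
$$

vanishes on $\mathcal K_0$ for a suitable $c>0$. By (T3), it is at most $C\varepsilon^{\beta_1}$ on $\mathcal K$, for some $\beta_1>0$.

Now let $x\in X_\sigma$. If $\|\nabla\mathcal F_\sigma(x)\|\le1$, Lemma 3 gives $(x,\nabla r_\sigma(x),\varepsilon)\in\mathcal K$ with $\varepsilon\le\sigma^{1/2}$. Therefore

$$
c\operatorname{dist}(\mathcal F(x),V)^\vartheta\le\|\nabla\mathcal F_\sigma(x)\|+C\sigma^{\beta_1/2}.
$$

Lemma 1(b) gives $|\mathcal F_\sigma(x)-\mathcal F(x)|\le C\ell\sigma^\alpha$, so (3) holds for small enough $\beta$ and $\bar\sigma$. If $\|\nabla\mathcal F_\sigma(x)\|>1$, then (3) follows from Lemma 1(a) after decreasing $c$. ∎

### C. Proof of Theorem 2

Put $\tau_k=1/\rho^k=\sigma_k^2$. Condition 2 gives

$$
\sum_k\tau_k=\infty,\qquad 0\le\tau_k-\tau_{k+1}\le C\tau_k^2,\qquad 0\le\log(\sigma_k/\sigma_{k+1})\le C\tau_k.
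$$

We may assume that $\gamma\le1$. All estimates below are for sufficiently large $k$.

**Step 1: Reduction to a perturbed gradient step.** Write

$$
G^k=\nabla f(u^{k+1})+\mu^k(u^{k+1}-x^k),\qquad d^k=w^{k+1}-w^k.
$$

The optimality condition for $u^{k+1}$ and the dual update give

$$
w^k=x^k-\tau_kG^k,\qquad \lambda^{k+1}=w^k-x^{k+1},\qquad u^{k+2}=x^{k+1}+d^k.\tag{8}
$$

In particular,

$$
u^{k+1}=2x^k-x^{k-1}-\tau_kG^k+\tau_{k-1}G^{k-1}.
$$

Since $\|G^k\|\le C(1+\|u^{k+1}\|)$ and $\tau_k\to0$, it follows that $\|u^{k+1}\|\le C+\frac12\|u^k\|$. Thus $u^k$ and $G^k$ are bounded, and $\|w^k-x^k\|\le C\tau_k$. Choose $X$ so that its interior contains the closure of $B$. Then $w^k\in X_{\sigma_k}$.

By (2) and (8),

$$
d^k=-\tau_k\nabla r_{\sigma_k}(w^k)+\big[x^{k+1}-D_{\sigma_k}(w^k)\big]-\tau_{k+1}G^{k+1}.
$$

Lemma 1(a) and Condition 3 give $\|d^k\|\le C\sigma_k$. By (8), both $u^{k+2}-x^{k+1}$ and $u^{k+2}-w^k$ are $O(\sigma_k)$. Hence

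$$
G^{k+1}=\nabla f(w^k)+O(\sigma_k).\tag{9}
$$

Consequently

$$
d^k=-\tau_k\nabla\mathcal F_{\sigma_k}(w^k)+e^k,\qquad \|e^k\|\le\theta\|d^k\|+C\tau_k\sigma_k^\gamma.\tag{10}
$$

**Step 2: Descent.** Put $E_k=\mathcal F_{\sigma_k}(w^k)$ and $g_k=\|\nabla\mathcal F_{\sigma_k}(w^k)\|$. By (10),

$$
\|d^k\|\le C\tau_k(g_k+\sigma_k^\gamma),\qquad \tau_kg_k\le C(\|d^k\|+\tau_k\sigma_k^\gamma).\tag{11}
$$

By (2), $\mathcal F_{\sigma_k}-\frac12(L_f+1/\tau_k)\|\cdot\|^2$ is concave. Using (10), then $\theta<\frac12$ and (11), we get

$$
\mathcal F_{\sigma_k}(w^{k+1})-E_k
\le-\frac{1-2\theta-\tau_kL_f}{2\tau_k}\|d^k\|^2+C\sigma_k^\gamma\|d^k\|
\le-c\tau_kg_k^2+C\tau_k\sigma_k^{2\gamma}.
$$

It remains to bound the effect of lowering the noise level. The function $m_\sigma$ is $1/\sigma$-Lipschitz. So Lemma 1(b) and (11) give

$$
1-m_{\sigma_k}(w^{k+1})\le C\log(1/\sigma_k)\,(\sigma_kg_k+\sigma_k^\alpha).
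$$

Lemma 1(c) then yields

$$
|E_{k+1}-\mathcal F_{\sigma_k}(w^{k+1})|\le C\tau_k\sigma_k^{\alpha/3}(1+g_k^2).
$$

Decrease the exponent $\beta$ of Theorem 1 so that $\beta\le\min\{\gamma,\alpha/3\}$. We have shown that

$$
E_{k+1}\le E_k-c\tau_kg_k^2+C\tau_k\sigma_k^\beta,\tag{12}
$$

$$
\|d^k\|\le C\tau_k(g_k+\sigma_k^\beta),\qquad c\operatorname{dist}(E_k,V)^\vartheta\le g_k+\sigma_k^\beta.\tag{13}
$$

**Step 3: Proof of (a).** The sequence $E_k$ is bounded by Lemma 1(a), and its upward increments tend to zero by (12). For each $\eta>0$, the bounds (12) and (13) give a constant $c_\eta>0$ such that, for large $k$,

$$
\operatorname{dist}(E_k,V)\ge\eta\quad\Longrightarrow\quad E_{k+1}\le E_k-c_\eta\tau_k .
$$

Hence no level outside $V$ is crossed upward infinitely often, so $E_k$ converges to some $E^*$. Since $\sum\tau_k=\infty$, we have $E^*\in V$.

Given $k$, let $k'$ be the first index with $\sum_{j=k}^{k'-1}\tau_j\ge1$. This sum is at most $2$. By (12),

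$$
\sum_{j=k}^{k'-1}\tau_jg_j^2\le C(E_k-E_{k'})+C\sigma_k^\beta\longrightarrow0.
$$

It follows that $\min_{k\le j<k'}g_j\to0$. By (13) and the Cauchy–Schwarz inequality, $\sum_{j=k}^{k'-1}\|d^j\|\to0$ as well.

Every cluster point $x^*$ of $\{x^k\}$ is therefore the limit of a subsequence of $\{w^j\}$ along which $g_j\to0$. So $x^*$ is G-critical, and Lemma 1(b) gives $\mathcal F(x^*)=E^*$. Since $\mathcal F$ is continuous on $\Omega$, we conclude that $\mathcal F(x^k)\to E^*$. Finally, $\|x^{k+1}-x^k\|\le C\sigma_k\to0$.

**Step 4: Proof of (b).** We add a decaying term to the energy, following Huang and Takáč (2001), and then use the finite-length argument of Attouch et al. (2010).

Put $s=\beta/4$. Choose $\xi\in[\frac34,1)$ so close to $1$ that $\omega:=1-\xi+s$ satisfies

$$
\omega<\xi\beta/2,\qquad \omega\le2\vartheta s.
$$

This is possible because $\vartheta>\frac12$. If $\tau_k\le Ck^{-\xi}$, then

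$$
\sigma_k^\beta=o(k^{-\omega}),\qquad k^{-s}-(k+1)^{-s}\ge c\tau_kk^{-\omega},\qquad k^{-s\vartheta}\le k^{-\omega/2}.
$$

Set $U_k=E_k-E^*+k^{-s}$ and $h_k=g_k+k^{-\omega/2}$. By (12),

$$
U_k-U_{k+1}\ge c\tau_kh_k^2.
$$

Thus $U_k$ decreases strictly to zero and is positive. Since $\operatorname{dist}(E_k,V)=|E_k-E^*|$ for large $k$, the bounds (13) give $U_k^\vartheta\le Ch_k$ and $\|d^k\|\le C\tau_kh_k$.

Concavity of $t^{1-\vartheta}$ and convexity of $t^{1-2\vartheta}$ now yield

$$
U_k^{1-\vartheta}-U_{k+1}^{1-\vartheta}\ge c\|d^k\|,\qquad U_{k+1}^{1-2\vartheta}-U_k^{1-2\vartheta}\ge c\tau_k .
$$

Therefore

$$
\sum_{j\ge k}\|d^j\|\le CU_k^{1-\vartheta}\le C\Big(\sum_{j\le k}\tau_j\Big)^{-(1-\vartheta)/(2\vartheta-1)}.
$$

To pass from $w^k$ to $x^k=w^k+\tau_kG^k$, note that (9) gives

$$
\|\tau_{k+1}G^{k+1}-\tau_kG^k\|\le C\tau_k\sigma_{k-1}\le Ck^{-9/8}.
$$

So $\{x^k\}$ has finite length, and its limit is G-critical by (a). Since $\|x^k-w^k\|\le Ck^{-3/4}$ and $\sum_{j\le k}\tau_j\le Ck$, the rate holds with $\nu=\min\{\frac34,\frac{1-\vartheta}{2\vartheta-1}\}$. ∎

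### D. Proofs of Proposition 1, Corollary 1 and Proposition 2

Lemma 3 shows that if $x$ lies in the interior of $X$, then

$$
q\in\partial_Gr(x)\quad\Longrightarrow\quad(x,q)\in\mathcal A_0.\tag{14}
$$

*Proof of Proposition 1.* (a) Take $X$ with $B$ in its interior. Split $B\cap\Omega$ into cells on which $r$ is $C^1$. On a cell $M$ of positive dimension, let $S$ be the definable set of points $z$ that admit $(z,q)\in\mathcal A_0$ with $q-\nabla_Mr(z)$ not normal to $M$.

Suppose that $\dim S=\dim M$. Then such a vector $q$ can be chosen definably and continuously on an open part of $M$. Take a definable $C^1$ curve there whose velocity at one point is not orthogonal to $q-\nabla_Mr$. Along this curve the chain rule fails on an interval, contrary to Lemma 4. Hence $\dim S<\dim M$.

We keep $M\setminus\overline S$ as a piece and repeat the construction on $M\cap\overline S$, which has smaller dimension. The process ends with a finite partition. Now apply (14) with $q=-\nabla f(x)$.

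For (b) and (c), we first prove a directional bound. Suppose that

$$
z+td\in\Omega\quad\text{and}\quad r(z+td)\le r(z)+at\tag{15}
$$

for all $z\in\Omega$ near $x$ and all $t\in(0,t_0)$. We claim that $\langle q,d\rangle\le a$ for every $q\in\partial_Gr(x)$.

Let $(x_j,\sigma_j)$ be as in Definition 2. Let $\phi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $x$ and supported in the neighborhood where (15) holds. Put

$$
I_j(t)=\int\pi(z+td)\,\phi(z)\,\varphi_{\sigma_j}(x_j-z)\,dz.
$$

By (15), $I_j(t)\ge e^{-at}I_j(0)$. A change of variables shows that $I_j$ is smooth, so $I_j'(0)\ge-aI_j(0)$. The Gaussian tail gives

$$
I_j(0)=\pi_{\sigma_j}(x_j)+o(1),\qquad I_j'(0)=\langle\nabla\pi_{\sigma_j}(x_j),d\rangle+o(1).
$$

Dividing by $\pi_{\sigma_j}(x_j)\ge c$ proves the claim.

(b) Condition (15) holds for every $d$ in the interior of the tangent cone $T_\Omega(x)$ and every $a$ above the Clarke directional derivative $\bar r^\circ(x;d)$. By continuity, $\langle q,d\rangle\le\bar r^\circ(x;d)$ on all of $T_\Omega(x)$. The convex sum rule gives $q\in\partial^c\bar r(x)+N_\Omega(x)$.

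(c) Call $i$ active if $\psi_i(x)=0$. Let $\tilde r$ be $r$ without its active terms, so that $\tilde r$ is $C^1$ near $x$. Let $T$ be the set of $d\in T_\Omega(x)$ that are orthogonal to all active $\nabla\psi_i$. Since $\Omega$ is a polyhedron, (15) holds for $d\in T$ and $a>\langle\nabla\tilde r(x),d\rangle$. Hence

$$
\langle\nabla f(x)+\nabla\tilde r(x),d\rangle\ge0\qquad(d\in T).
$$

Take $z_j\to x$ in $\Omega\setminus\{x\}$ with $(z_j-x)/\|z_j-x\|\to d$, and consider the quotients $(\mathcal F(z_j)-\mathcal F(x))/\|z_j-x\|$. If $d\notin T$, they tend to $+\infty$, because $p_i<1$. If $d\in T$, their lower limit is nonnegative, because the active terms are nonnegative. So $0$ is a Fréchet subgradient, and hence a limiting one. ∎

*Proof of Corollary 1.* For a fixed $X$, consider the definable set

$$
S=\{(Ax,\eta):(x,A^\top\eta)\in\mathcal A_0\}\subset\mathbb R^m\times\mathbb R^m.
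$$

Choose a corresponding $x$ as a definable function of $(z,\eta)\in S$. Split $S$ into cells on which $x$ and $r\circ x$ are $C^2$. Lemma 4, applied to definable curves in a cell, shows that $d(r\circ x)=\sum_i\eta_i\,dz_i$ on that cell. Hence the symplectic form $\sum_id\eta_i\wedge dz_i$ vanishes on it, and so $\dim S\le m$.

By (T1), for almost every $y$ only finitely many points of $S$ satisfy $z+\eta=y$. We discard the exceptional values of $y$ for a countable family of balls $X$ exhausting $\mathbb R^n$.

By Theorem 2(a) and (14), every cluster point $x^*$ satisfies $(Ax^*,y-Ax^*)\in S$ for a sufficiently large ball. Thus $Ax^k$ has finitely many cluster points. It is bounded and its increments tend to zero, so it converges. ∎

*Proof of Proposition 2.* With $f=0$ and $\mu^k=0$, we have $w^k=x^k$.

(a) Take $\Omega=\mathbb R$ and $r(x)=x^2/2$. Then $x^{k+1}=x^k/(1+1/\rho^k)$. If $x^0\ne0$ and $\sum1/\rho^k<\infty$, the limit is nonzero. The only critical point is $0$.

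(b) Take $\Omega=[-2,2]$, $r=0$, $\rho^k=k+3$ and $s_k=\sin\log\log(k+3)$. Define

$$
\mathcal N_k(w)=P_\Omega\big(D_{\sigma_k}(w)+s_{k+1}-D_{\sigma_k}(s_k)\big).
$$

Starting from $x^0=s_0$ gives $x^k=s_k$, which has no limit. The uniform error is at most $|s_{k+1}-s_k|+|s_k-D_{\sigma_k}(s_k)|$. The first term is $O(1/(k\log k))$. The second is exponentially small in $k$, since $s_k$ stays at distance at least $1$ from the boundary.

(c) Take $\Omega=[-1,1]$, $r(x)=-|x|$ and $x^0=0$. By symmetry, $x^k=0$ for all $k$. The Clarke subdifferential at $0$ is $[-1,1]$, while the limiting subdifferential is $\{-1,1\}$. ∎
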